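# Angle-Calibrated Moment Methods Attain the Optimal Rate for Every Momentum Parameter below One

Claude

*Autonomous unpublished manuscript*

## Abstract

The angle-calibrated moment method (ACMo) chooses its momentum coefficient after seeing the current stochastic gradient. Its known guarantee is $O(\log T/\sqrt T)$, and it requires bounded gradients, bounded noise, a regularizer above the noise level, and a momentum parameter $\beta\le 1/50$. For larger $\beta$ the coefficient can exceed one, where the usual momentum analysis breaks down. We prove that safeguarded ACMo attains the minimax rate $O(1/\sqrt T)$ for every $\beta<1$ and every regularizer, with a bounded variance as the only condition on the noise. For large $T$ the error is at most $9\sigma\sqrt{L\Delta/T}$, and neither this constant nor the step size depends on $\beta$. The analysis extends to infinite variance and to much weaker safeguards. Lower bounds show that the range of $\beta$ and the price of weakening the safeguard are sharp. They also show that the safeguard must be applied recursively: with the one-step rule printed in the original theorem, ACMo can fail to converge.

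## 1 Introduction

Most analyses of stochastic gradient descent (SGD) with momentum fix the momentum coefficient in advance. Huang et al. [1] proposed ACMo, which instead rescales the old momentum to at most a fraction $\beta$ of the length of the new gradient. Their Theorem 4.1 bounds the expected squared gradient norm by $O(\log T/\sqrt T)$.

That theorem leaves a wide gap. First, it needs $\beta\le1/50$, which together with its other hypotheses keeps the coefficient below $1/12$. The experiments in [1] use $\beta=0.9$. Second, it needs almost sure bounds on both gradients and noise. Third, the coefficient is correlated with the gradient, which creates a bias that the proof in [1] does not account for. This raises a question: *for which parameters does angle calibration retain the optimal guarantee of SGD?*

Our contributions are as follows.

- We prove the optimal rate for all $\beta<1$, without bounded gradients, bounded noise, or a lower bound on the regularizer. The result holds for a class of sample-dependent, unbounded momentum coefficients. It also covers noise with only a $p$-th moment, $1<p\le2$.
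- We show that the leading constant can be taken to be $9$ for every $\beta<1$.
- We prove that the guarantee fails at $\beta=1$, that convergence fails for $\beta>1$, and that our error term for the safeguard has the right order. We also give a counterexample to Theorem 4.1 of [1] as printed.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$ for a scalar random variable. The history through step $t$ is $\mathcal F_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The stochastic gradient at $\theta_t$ is $g_t=\mu_t+\xi_t$, where $\mu_t=\nabla f(\theta_t)$. For $\beta\in(0,1)$ we put $\kappa=1/(1-\beta)$.

## 2 Related Work

**Prescribed Momentum.** SGD attains $O(L\Delta/T+\sigma\sqrt{L\Delta/T})$ under bounded variance [2], and so does SGD with a fixed momentum coefficient [3]. The order is optimal. For $\epsilon\le c\sqrt{L\Delta}$ and large dimension, every algorithm needs $\Omega(L\Delta\sigma^2\epsilon^{-4})$ stochastic gradients in the worst case to reach $\mathbb E\|\nabla f\|\le\epsilon$ [4]. Under $p$-th moment noise, Liu [5], following [6], obtained the rate $T^{-(1-1/p)}$ for SGD and SGD with momentum. We adopt the error measure of [5]. These upper bounds do not allow the coefficient to depend on the current sample.

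**Sample-Dependent Momentum.** The closest result is that of [1]. Wang and Ye [7] use a Fletcher–Reeves coefficient. Topollai and Choromanska [8] prove an $O(1/\sqrt T)$ nonconvex rate for a model-based coefficient, assuming bounded second moments of the gradients and capping the coefficient at $O(1/\sqrt T)$. We impose no uniform cap. Without noise, calibration gives a sufficient descent condition of the kind familiar from conjugate gradient methods [9].

**Techniques.** The linear part of our potential is a first-order form of the usual auxiliary sequence for momentum [10]. Replacing random weights by their previous values, at the cost of their variation, comes from the analysis of Adam-type methods [11]. Counterexamples based on skewed noise go back to [12]. Our main new ingredients are a growth inequality for the norm of the momentum (Lemma A.1) and the potential built from it.

## 3 Safeguarded ACMo

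As in the analysis of [1], the domain is $\mathbb R^d$.

> **Algorithm 1.** Take $\theta_1\in\mathbb R^d$, $m_0=0$, deterministic steps $\alpha_t>0$, and parameters $\beta_t,\delta_t\ge0$. For $t=1,\dots,T$:
>
> 1. Draw $g_t$ and set $\hat\beta_t=\beta_t\|g_t\|/(\|m_{t-1}\|+\delta_t)$.
> 2. Obtain $b_t\le\hat\beta_t$ from a safeguard rule, with $b_1=\hat\beta_1$.
> 3. Set $m_t=g_t+b_tm_{t-1}$ and $\theta_{t+1}=\theta_t-\alpha_tm_t$.
>
> Return $\theta_o$, where $\Pr(o=t)\propto\alpha_t$ for $1\le t\le T$.

If the denominator vanishes, we set $\hat\beta_t=\infty$ and use $\infty\cdot0=0$.

### 3.1 The Safeguard Must Remember the Clipped Coefficient

The proof in [1] requires the coefficient actually applied to grow by a factor of at most $\sqrt{t/(t-1)}$ at step $t$ (see its Lemmas A.6 and B.3). The rule that enforces this is
$$b_t=\min\Big\{\hat\beta_t,\ \sqrt{t/(t-1)}\;b_{t-1}\Big\}.\tag{1}$$
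Read literally, however, the theorem in [1] prescribes
$$b_t=\min\Big\{\hat\beta_t,\ \sqrt{t/(t-1)}\;\hat\beta_{t-1}\Big\}.\tag{2}$$
We will show that (1) works and (2) does not. We also treat a weaker safeguard, which lets the coefficient recover after falling to zero:
$$b_t=\min\big\{\hat\beta_t,\ b_{t-1}+r_t(1+b_{t-1})\big\}.\tag{3}$$

Our upper bounds use only two properties of the coefficients. Fix deterministic $r_t\ge0$ with $r_1=1$. Call an adapted sequence $b_t\in[0,\infty]$ **$(\beta,r)$-admissible** if
$$b_t\|m_{t-1}\|\le\beta\|g_t\|\qquad(t\ge1),\tag{C1}$$
$$1+b_t\le(1+r_t)(1+b_{t-1})\qquad(t\ge2).\tag{C2}$$
For $\beta_t\le\beta$ and any $\delta_t\ge0$, rule (3) is admissible. So is rule (1), with $r_t=1/t$.

### 3.2 Calibration Controls Coefficients above One

Standard momentum potentials contain the factor $b/(1-b)$, which has a pole at $b=1$. Calibration supplies a second source of information. Put $n_t=m_t/\|m_t\|$, with $n_t=0$ if $m_t=0$. Then (C1) implies
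$$\|m_t\|\ge\frac{b_t}{\beta}\|m_{t-1}\|+\beta\langle n_{t-1},g_t\rangle.\tag{4}$$
The linear recursion is useful for $b_t<1$, and (4) is useful for $b_t>\beta$. When $\beta<1$, these ranges overlap. We join them at $\gamma=(1+\beta)/2$ by defining
$$P(b)=\frac1{1-\min\{b,\gamma\}}-1,\qquad Q(b)=\begin{cases}0,&b\le\gamma,\\[2pt] 2\kappa\beta\,\dfrac{b-\gamma}{b-\beta},&b>\gamma,\end{cases}$$
with values at $\infty$ given by limits. Our potential is
$$\Phi(b;w,m)=P(b)\langle w,m\rangle+Q(b)\|w\|\|m\|.$$
It has no pole. It also grows only linearly in $m$, which is why infinite variance can be allowed.

## 4 Theoretical Results

We state the assumptions and results here and prove them in the appendix. Let $L,\Delta,\sigma>0$ and $p\in(1,2]$.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz.

**Assumption 2.** $f(\theta_1)-\inf f\le\Delta$.

**Assumption 3.** $\mathbb E_{t-1}\xi_t=0$ and $\mathbb E_{t-1}\|\xi_t\|^p\le\sigma^p$.

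With sums over $1\le t\le T$, define
$$S=\sum\alpha_t,\qquad R=\frac1S\sum\alpha_tr_t,\qquad \mathcal G=\frac1S\sum\alpha_t\|\nabla f(\theta_t)\|^2,\qquad \mathcal E_p=\big(\mathbb E\,\mathcal G^{p/2}\big)^{2/p}.$$
Thus $\mathcal E_2=\mathbb E\|\nabla f(\theta_o)\|^2$. In general, $\mathcal E_p\ge(\mathbb E\|\nabla f(\theta_o)\|^p)^{2/p}$. Below, $C_\beta$ denotes a constant depending only on $\beta$.

**Theorem 4.1.** *Let Assumptions 1–3 hold and let $\beta\in(0,1)$. Suppose that $(b_t)$ is $(\beta,r)$-admissible and that the steps are nonincreasing with $\alpha_1\le1/(128\kappa^2L)$. Then*
$$\mathcal E_p\le C_\beta\left[\frac{\Delta+L\sigma^2\big(\sum\alpha_t^p\big)^{2/p}}{S}+\sigma^2R^{\,2-2/p}\right].\tag{5}$$
*If also $\|\xi_t\|\le\sigma$ almost surely, then for each $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$\mathcal G\le C_\beta\left[\frac{\Delta+L\sigma^2\sum\alpha_t^2+\alpha_1\sigma^2\log(1/\eta)}{S}+\sigma^2R\right].\tag{6}$$

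**Corollary 4.2.** *Let Assumptions 1–3 hold, and run ACMo with rule (1).*

*(i) Let $\beta_t\le\beta<1$, $\delta_t\ge0$, and $\alpha_t=\min\{1/(128\kappa^2L),\ \sqrt{\Delta/L}/(\sigma T^{1/p})\}$. Then*
$$\mathcal E_p\le C_\beta\left[\frac{L\Delta}{T}+\frac{\sigma\sqrt{L\Delta}}{T^{1-1/p}}+\sigma^2\Big(\frac{1+\log T}{T}\Big)^{2-2/p}\right].\tag{7}$$

*(ii) Let $p=2$, $\|g_t\|\le G$ and $\delta_t\ge\delta>0$. For any $\beta_t\in[0,1]$ and $\alpha>0$, the steps $\alpha/\sqrt T$ give $\mathcal E_2=O(1/\sqrt T)$, and the steps $\alpha/\sqrt t$ give $\mathcal E_2=O(\log T/\sqrt T)$.*

The first two terms of (7) match those for plain SGD in [5, Theorem 4.1]. The third has lower order in $T$. Part (ii) contains the setting of [1]. Note that removing the logarithm uses a step size tuned to the horizon.

The safeguard of [1] is also much stricter than necessary. Rule (3) with $r_t=t^{-1/2}$ and constant steps has $R\le2/\sqrt T$, so (5) still gives the rate $T^{-(1-1/p)}$.

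Our proof gives $C_\beta=O(\kappa^7)$, which we have not optimized. Under bounded variance, this dependence disappears from the leading term.

**Theorem 4.3.** *Let Assumptions 1–3 hold with $p=2$. Let $(b_t)$ be $(\beta,r)$-admissible with $\beta<1$ and $r_t=1/t$, and take $\alpha_t=\frac1{4\sigma}\sqrt{\Delta/(LT)}$. There is $T_0=T_0(\beta,L,\Delta,\sigma)$ such that*
$$\mathbb E\|\nabla f(\theta_o)\|^2\le9\,\sigma\sqrt{L\Delta/T}\qquad\text{for all }T\ge T_0.$$

By [4], no algorithm improves on this in the worst case by more than an absolute factor.

Finally, we show that the conditions cannot be dropped. Say that a run *stalls at level $s$* if, with probability at least $1/2$, $\|\nabla f(\theta_t)\|=s$ for all $t$. This forces $\mathcal E_p\ge s^2/4$.

**Theorem 4.4.** *Fix $L,\sigma,\bar\alpha>0$ and let $\beta_t\equiv\beta$. In each case below there is a one-dimensional convex instance satisfying Assumptions 1–3, for some finite $\Delta$, on which the conclusion holds for all deterministic steps in $(0,\bar\alpha]$.*

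*(a) Let $\beta\in(0,1]$ and $\delta_t\equiv\sigma$. Use rule (2), or no safeguard ($b_t=\hat\beta_t$). Then ACMo stalls at a positive level. The instance is a finite sum, sampled independently, with bounded component gradients and $|\xi_t|\le\sigma$.*

*(b) Let $\beta\in(0,1)$, $\delta_t\equiv0$ and $p\in(1,2]$. Use rule (3) with $r_t=r\in(0,1]$ for $t\ge2$. Then ACMo stalls at a level $s\ge\beta\sigma r^{1-1/p}/60$.*

*(c) Let $\beta=1$, $\delta_t\equiv0$, $p=2$ and $T\ge4$. Use rule (1). Then ACMo stalls through time $T$ at the level $s=\sigma T^{-1/4}/4$, although $L\Delta=s^2/2$.*

*(d) Let $\beta>1$, $\delta_t\equiv0$ and $p=2$. Use rule (1). Then ACMo stalls at level $\sigma/\beta$.*

Part (a) with $\beta=1/50$ contradicts the printed form of [1, Theorem 4.1]. Part (b) shows that the last term of (5) is sharp up to a factor depending on $\beta$. In part (c) the error has order at least $\sigma^2T^{-1/2}$, while the bracket in (7) is $O(\sigma^2T^{-3/4})$. Hence **a bound of the form (7) holds if and only if $\beta<1$**.

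## 5 Conclusion

With a recursive safeguard, angle calibration preserves the optimal nonconvex rate for every $\beta<1$, even though the momentum coefficient is unbounded and correlated with the gradient. Both the range of $\beta$ and the safeguard term are sharp. These are worst-case results, and they do not assert that ACMo outperforms SGD.

## A Some Key Lemmas

Throughout this section, $(b_t)$ is $(\beta,r)$-admissible with $\beta\in(0,1)$, and the steps are nonincreasing. By (C1), $\|m_t\|\le2\|g_t\|$.

Note that $1-\gamma=\gamma-\beta=1/(2\kappa)$. The functions $P$ and $Q$ are continuous and nondecreasing, and
$$0\le Q\le P\le2\kappa-1,\qquad \psi:=P+Q\le4\kappa-3.$$
Write $P_t,Q_t,\psi_t$ for their values at $b_t$. For bookkeeping, set $b_0=b_{T+1}=\alpha_{T+1}=0$. Monotonicity gives
$$v_t:=|\psi_t-\psi_{t-1}|=|P_t-P_{t-1}|+|Q_t-Q_{t-1}|.$$

**Lemma A.1.** *Inequality (4) holds.*

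*Proof.* If $m_{t-1}=0$ or $g_t=0$, the right side of (4) is zero. Otherwise put $\ell=b_t\|m_{t-1}\|/\|g_t\|\le\beta$ and $c=\langle n_{t-1},g_t\rangle/\|g_t\|\le1$. Then
$$\|m_t\|\ge\langle m_t,g_t\rangle/\|g_t\|=(1+\ell c)\|g_t\|.$$
The claim follows from $1+\ell c-\ell/\beta-\beta c=(1-\ell/\beta)(1-\beta c)\ge0$. ∎

**Lemma A.2.** *For every $w\in\mathbb R^d$,*
$$\langle w,m_t\rangle+\Phi(b_t;w,m_t)-\Phi(b_t;w,m_{t-1})\ge\big\langle(1+P_t)w+\beta Q_t\|w\|n_{t-1},\ g_t\big\rangle.$$

*Proof.* If $m_{t-1}=0$, the claim reads $Q_t\|w\|\|g_t\|\ge0$. Otherwise $b_t$ is finite. The definitions give
$$(1+P(b))\,b-P(b)=2\kappa(b-\gamma)_+=Q(b)\,(b/\beta-1).$$
The recursion for $m_t$ and Lemma A.1 therefore yield
$$\langle w,m_t\rangle+P_t\langle w,m_t-m_{t-1}\rangle=(1+P_t)\langle w,g_t\rangle+2\kappa(b_t-\gamma)_+\langle w,m_{t-1}\rangle,$$
$$Q_t\|w\|\big(\|m_t\|-\|m_{t-1}\|\big)\ge\beta Q_t\|w\|\langle n_{t-1},g_t\rangle+2\kappa(b_t-\gamma)_+\|w\|\|m_{t-1}\|.$$
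Add these and use $\langle w,m_{t-1}\rangle+\|w\|\|m_{t-1}\|\ge0$. ∎

**Lemma A.3.** *Let $e_t=\alpha_tv_t+2\alpha_{t+1}v_{t+1}+2(\alpha_t-\alpha_{t+1})\psi_t$. On every sample path,*
$$0\le e_t\le12\kappa\alpha_t,\qquad\sum\alpha_tv_t\le\sum e_t\le48\kappa^2SR.$$

*Proof.* The first claim follows from $v_t,\psi_t\le4\kappa$.

We have $\psi'(b)=(1-b)^{-2}$ for $b<\gamma$ and $\psi'(b)=\beta(b-\beta)^{-2}$ for $b>\gamma$. In both ranges $(1+b)\psi'(b)\le8\kappa^2$. Thus $\psi$ is $8\kappa^2$-Lipschitz in $\log(1+b)$, and (C2) gives $(\psi_t-\psi_{t-1})_+\le8\kappa^2r_t$. This bound is immediate if $b_{t-1}=\infty$. It also holds for $t=1$, since $r_1=1$.

Summation by parts gives
$$J:=\sum\alpha_t(\psi_t-\psi_{t-1})=\sum(\alpha_t-\alpha_{t+1})\psi_t\ge0.$$
Since $|x|=2x_+-x$, we have $\sum\alpha_tv_t\le16\kappa^2SR-J$. Hence $\sum e_t\le3\sum\alpha_tv_t+2J\le48\kappa^2SR$. ∎

**Lemma A.4.** *Let Assumptions 1 and 2 hold. Fix $\tau\in(0,\infty]$, and let $w_t$ be the projection of $\mu_t$ onto the ball of radius $\tau$ about the origin. Put*
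$$h_t=\mu_t+P_{t-1}w_t+\beta Q_{t-1}\|w_t\|n_{t-1},\qquad U=\sum\alpha_t\|\mu_t\|^2.$$
*Then $h_t$ is $\mathcal F_{t-1}$-measurable, $\|h_t\|\le(4\kappa-2)\|\mu_t\|$, and on every sample path*
$$U\le\Delta-\sum\alpha_t\langle h_t,\xi_t\rangle+T_1+T_2+T_3,\tag{8}$$
*where*
$$T_1=\beta\sum\alpha_t\|\mu_t-w_t\|\|g_t\|,\qquad T_2=\sum e_t\|w_t\|\|g_t\|,\qquad T_3=L\sum\big(\tfrac12+\psi_{t+1}\big)\alpha_t^2\|m_t\|^2.$$

*Proof.* The claims about $h_t$ follow from its definition. Let $\Phi_t=\Phi(b_t;w_t,m_t)$, and treat all terms with index $0$ as zero.

Projection is nonexpansive, so $\|w_t-w_{t-1}\|\le L\alpha_{t-1}\|m_{t-1}\|$ for $t\ge2$. Changing first $w$ and then $b$, we obtain
$$|\Phi(b_t;w_t,m_{t-1})-\Phi_{t-1}|\le L\alpha_{t-1}\psi_t\|m_{t-1}\|^2+2v_t\|w_{t-1}\|\|g_{t-1}\|.$$
Apply Lemma A.2 with $w=w_t$. Replacing $P_t,Q_t$ by $P_{t-1},Q_{t-1}$ on its right side costs at most $v_t\|w_t\|\|g_t\|$. By (C1), we also have
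$$\langle\mu_t-w_t,m_t\rangle\ge\langle\mu_t-w_t,g_t\rangle-\beta\|\mu_t-w_t\|\|g_t\|.$$
Combining these facts gives
$$\begin{aligned}\langle h_t,g_t\rangle\le{}&\langle\mu_t,m_t\rangle+\Phi_t-\Phi_{t-1}+\beta\|\mu_t-w_t\|\|g_t\|\\&+v_t\|w_t\|\|g_t\|+2v_t\|w_{t-1}\|\|g_{t-1}\|+L\alpha_{t-1}\psi_t\|m_{t-1}\|^2.\end{aligned}$$
Multiply by $\alpha_t$ and sum. Then (8) follows from the monotonicity of the steps and three estimates:

- Since $w_t$ is a nonnegative multiple of $\mu_t$ and $P\ge Q$, we have $\langle h_t,\mu_t\rangle\ge\|\mu_t\|^2$.
- Summation by parts gives $\sum\alpha_t(\Phi_t-\Phi_{t-1})=\sum(\alpha_t-\alpha_{t+1})\Phi_t$, and $\Phi_t\le2\psi_t\|w_t\|\|g_t\|$.
- Smoothness gives $\sum\alpha_t\langle\mu_t,m_t\rangle\le\Delta+\frac L2\sum\alpha_t^2\|m_t\|^2$. ∎

## B Proofs in Section 4

### B.1 Proof of Theorem 4.1

Use Lemma A.4 with $\tau=2\kappa\sigma$. Put $q=p/(p-1)\ge2$ and $X=\|\sqrt U\|_p$, so that $\mathcal E_p=X^2/S$. By induction, every $\theta_t$ has a finite $p$-th moment, so $X<\infty$. Jensen's inequality gives
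$$\Big(\mathbb E\sum\alpha_t\|\mu_t\|^p\Big)^{1/p}\le S^{1/p-1/2}X.\tag{9}$$

*For $T_1$:* We have $\|\mu_t-w_t\|\le\|\mu_t\|$, and $\mu_t\ne w_t$ only when $\sigma<\|\mu_t\|/(2\kappa)$. Define the martingale differences
$$D_t=\alpha_t\Big[\beta\|\mu_t-w_t\|\big(\|\xi_t\|-\mathbb E_{t-1}\|\xi_t\|\big)-\langle h_t,\xi_t\rangle\Big],\qquad N=\sum D_t.$$
Using $\|g_t\|\le\|\mu_t\|+\|\xi_t\|$ and $\mathbb E_{t-1}\|\xi_t\|\le\sigma$, we get
$$T_1-\sum\alpha_t\langle h_t,\xi_t\rangle\le\Big(\beta+\frac1{2\kappa}\Big)U+N=\Big(1-\frac1{2\kappa}\Big)U+N.$$
Moreover,
$$|D_t|\le\alpha_t\|\mu_t\|\big(\sigma+(4\kappa-1)\|\xi_t\|\big),\tag{10}$$
so $\mathbb E_{t-1}|D_t|^p\le(4\kappa\sigma\alpha_t\|\mu_t\|)^p$. For martingale differences and $1\le p\le2$, the von Bahr–Esseen inequality [13] states that $\mathbb E|N|^p\le2\sum\mathbb E|D_t|^p$. With (9) and $\alpha_t\le\alpha_1\le SR$, this gives
$$\|N\|_p\le8\kappa\sigma R^{1/q}\sqrt S\,X.\tag{11}$$

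*For $T_2$:* We have $\|w_t\|\|g_t\|\le\|\mu_t\|(\tau+\|\xi_t\|)$. By Lemma A.3, the numbers $\epsilon_t=e_t/(12\kappa\alpha_t)$ lie in $[0,1]$ and satisfy $\sum\alpha_t\epsilon_t^q\le4\kappa SR$. Hölder's inequality on each sample path gives
$$T_2\le12\kappa(4\kappa SR)^{1/q}\Big(\sum\alpha_t\|\mu_t\|^p(\tau+\|\xi_t\|)^p\Big)^{1/p}.\tag{12}$$
Since $\mathbb E_{t-1}(\tau+\|\xi_t\|)^p\le(3\kappa\sigma)^p$, inequality (9) implies
$$\|T_2\|_p\le72\kappa^{5/2}\sigma R^{1/q}\sqrt S\,X.\tag{13}$$

*For $T_3$:* From $\|m_t\|^2\le8\|\mu_t\|^2+8\|\xi_t\|^2$ and the bound on $\alpha_1$,
$$T_3\le32\kappa L\sum\alpha_t^2\big(\|\mu_t\|^2+\|\xi_t\|^2\big)\le\frac U{4\kappa}+32\kappa L\sum\alpha_t^2\|\xi_t\|^2.\tag{14}$$

Substituting the bounds for $T_1$ and $T_3$ into (8) yields
$$U\le4\kappa\Big(\Delta+32\kappa L\sum\alpha_t^2\|\xi_t\|^2+N+T_2\Big).\tag{15}$$
The map $x\mapsto x^{p/2}$ is subadditive. Together with the Cauchy–Schwarz inequality, this gives
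$$X^p\le(4\kappa)^{p/2}\Big[\Delta^{p/2}+(32\kappa L)^{p/2}\sigma^p\sum\alpha_t^p+\big\||N|+T_2\big\|_p^{p/2}\Big].$$
Raise this to the power $2/p\in[1,2)$ and use (11) and (13):
$$X^2\le12\kappa\Big[\Delta+32\kappa L\sigma^2\Big(\sum\alpha_t^p\Big)^{2/p}+80\kappa^{5/2}\sigma R^{1/q}\sqrt S\,X\Big].$$
An inequality $X^2\le A+BX$ implies $X^2\le2A+B^2$. Hence
$$\mathcal E_p\le\frac{24\kappa\Delta+768\kappa^2L\sigma^2(\sum\alpha_t^p)^{2/p}}S+960^2\kappa^7\sigma^2R^{2/q},$$
which is (5).

Now suppose $\|\xi_t\|\le\sigma$. By (10) and the conditional Hoeffding lemma,
$$\mathbb E\exp\big(\nu N-8\nu^2\kappa^2\sigma^2\alpha_1U\big)\le1\qquad(\nu>0).$$
Take $\nu=1/(64\kappa^3\sigma^2\alpha_1)$. By Markov's inequality, with probability at least $1-\eta$,
$$N\le\frac U{8\kappa}+64\kappa^3\sigma^2\alpha_1\log(1/\eta).$$
Also, (12) with $p=2$ gives $T_2\le72\kappa^{5/2}\sigma\sqrt{SRU}$. Substituting both bounds into (15) and solving the quadratic inequality in $\sqrt U$ proves (6). ∎

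### B.2 Proof of Corollary 4.2

For (i), substitute the steps and $R\le(1+\log T)/T$ into (5).

For (ii), $\beta_t\le1$ gives $\|m_t\|\le2G$. Thus (C1) holds with $\beta=2G/(2G+\delta)<1$. The steps $\alpha/\sqrt T$ meet the hypothesis of Theorem 4.1 for large $T$, which proves the first claim.

For the steps $\alpha/\sqrt t$, note that the bound on $\alpha_1$ was used only in (14). Only finitely many steps exceed that bound. Since $\|\mu_t\|\le G$, they add to (14) a constant independent of $T$, which we absorb into $\Delta$. Finally, $S\ge\alpha\sqrt T$, $\sum\alpha_t^2=O(\log T)$ and $R=O(T^{-1/2})$. ∎

### B.3 Proof of Theorem 4.3

Increasing $\beta$ preserves (C1), so assume $\beta\ge3/5$. Then $\gamma\ge4/5$, $\psi(3/4)=3$ and $\psi(4/5)=4$.

Write $\alpha$ for the step size and $\operatorname{av}[Y_t]=\frac1T\sum_{t=1}^T\mathbb EY_t$. All asymptotic estimates below are uniform over instances with the given $\beta,L,\Delta,\sigma$. For large $T$, Theorem 4.1 and Lemma A.3 give
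$$\operatorname{av}\|\mu_t\|^2=O(T^{-1/2}),\qquad \operatorname{av}\|m_t\|^2\le4\operatorname{av}\|g_t\|^2\le4\sigma^2+o(1),\qquad\sum_{t\le T+1}v_t=O(\log T).\tag{16}$$
The last estimate holds on every sample path.

*Step 1: large coefficients carry a vanishing share of the squared momentum.* We claim that
$$\operatorname{av}\big[\mathbf 1\{b_{t+1}>4/5\}\,\|m_t\|^2\big]=o(1).\tag{17}$$
Fix $M>0$. Let $\bar m_t$ be the projection of $m_t$ onto the ball of radius $M$, and let $A_t=\{\|m_t\|>M,\ b_{t+1}>3/4\}$. The event $A_T$ is empty. For $t<T$, condition (C1) gives $\|g_{t+1}\|\ge\frac34\|m_t\|$ on $A_t$. Markov's inequality, conditional on $\mathcal F_t$, then gives
$$\mathbb E\big[\|m_t\|^2\mathbf 1_{A_t}\big]\le2\sigma^2\Pr(\|m_t\|>M)+2\,\mathbb E\|\mu_{t+1}\|^2.$$
By (16) and a second use of Markov's inequality,
$$\operatorname{av}\big[\|m_t\|^2\mathbf 1_{A_t}\big]\le8\sigma^4/M^2+o(1).\tag{18}$$

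Next suppose $b_t>3/4$, and write $b_tm_{t-1}=c\,\bar m_{t-1}$ with a finite $c\ge3/4$. Condition (C1) gives $\|c\bar m_{t-1}\|\le\|m_t-c\bar m_{t-1}\|$, that is, $\|m_t\|^2\ge2c\langle m_t,\bar m_{t-1}\rangle$. The left side is nonnegative, so we may lower $c$ to $3/4$ in this inequality. Hence
$$\|m_t\|^2\ge\tfrac32\langle m_t,\bar m_{t-1}\rangle\ge\tfrac32\langle g_t,\bar m_{t-1}\rangle+\tfrac98\|\bar m_{t-1}\|^2.$$
Put $\chi_t=\min\{1,(\psi_t-3)_+\}$. This vanishes for $b_t\le3/4$, equals one for $b_t\ge4/5$, and satisfies $|\chi_t-\chi_{t-1}|\le v_t$. We obtain
$$\chi_t\chi_{t+1}\Big(\tfrac98\|\bar m_{t-1}\|^2-\|\bar m_t\|^2+\tfrac32\langle g_t,\bar m_{t-1}\rangle\Big)\le\|m_t\|^2\mathbf 1_{A_t}.$$

In the three terms on the left, replace $\chi_t\chi_{t+1}$ by $\chi_t^2$, $\chi_{t+1}^2$ and $\chi_{t-1}^2$, respectively. Each weight changes by at most $\min\{1,2v_t+v_{t+1}\}$. By (16) and the Cauchy–Schwarz inequality, the averages change by $o(1)$ for fixed $M$.

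The third weight is now $\mathcal F_{t-1}$-measurable, so the third term has average $\frac32\operatorname{av}[\chi_{t-1}^2\langle\mu_t,\bar m_{t-1}\rangle]=o(1)$. Shift the index in the first term, using $m_0=0$ and $\chi_{T+1}=0$. Then (18) gives
$$\tfrac18\operatorname{av}\big[\chi_{t+1}^2\|\bar m_t\|^2\big]\le8\sigma^4/M^2+o(1).$$
The quantity averaged in (17) is at most $\chi_{t+1}^2\|\bar m_t\|^2+\|m_t\|^2\mathbf 1_{A_t}$. Its average is therefore at most $72\sigma^4/M^2+o(1)$. Letting $T\to\infty$ and then $M\to\infty$ proves (17).

*Step 2: the leading constant.* Use Lemma A.4 with $\tau=\infty$. Then $T_1=0$, and $\sum\alpha\langle h_t,\xi_t\rangle$ has mean zero.

*For $T_2$:* Smoothness gives $\|\mu_1\|^2\le2L\Delta$ and $\|\mu_{t+1}\|\le\|\mu_t\|+L\alpha\|m_t\|$. By (16),
$$\mathbb E\max_{t\le T}\|\mu_t\|^2\le2L\Delta+\mathbb E\sum\big(2L\alpha\|\mu_t\|\|m_t\|+L^2\alpha^2\|m_t\|^2\big)=O(T^{1/4}).$$
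Lemma A.3 gives $\sum e_t=O(\alpha\log T)$ and $\sum e_t^2=O(\alpha^2\log T)$ on every path. Since
$$T_2\le\max_{t\le T}\|\mu_t\|^2\sum e_t+\Big(\sum e_t^2\Big)^{1/2}\Big(\sum\|\mu_t\|^2\|\xi_t\|^2\Big)^{1/2},$$
we get $\mathbb ET_2=O(T^{-1/4}\log T)=o(1)$.

*For $T_3$:* We have $\frac12+\psi_{t+1}\le\frac92+4\kappa\mathbf 1\{b_{t+1}>4/5\}$. By (16) and (17),
$$\mathbb ET_3\le L\alpha^2T\big(18\sigma^2+o(1)\big)=\tfrac98\Delta+o(1).$$

Thus $\mathbb EU\le\frac{17}8\Delta+o(1)$. Dividing by $\alpha T$ gives $\mathcal E_2\le\big(\frac{17}2+o(1)\big)\sigma\sqrt{L\Delta/T}$. ∎

### B.4 Proof of Theorem 4.4

All four instances use the Huber function determined by
$$f(0)=0,\qquad f'(\theta)=\max\{-s,\min\{L\theta,s\}\}.$$
The oracle is $g_t=f'(\theta_t)+Z_t-s$, where the $Z_t$ are independent with mean $s$. While $\theta_t\ge s/L$, we have $f'(\theta_t)=s$ and $g_t=Z_t$.

Let $m_t$ and $b_t$ now denote the sequences generated from the inputs $Z_t$. By induction, they agree with the actual run, and that run stalls, provided that with probability at least $1/2$
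$$\sum_{j\le t}\alpha_jm_j\le\theta_1-s/L\qquad\text{for all }t.\tag{19}$$

**Lemma B.1.** *Let the $Z_t$ be i.i.d. with finitely many values. Suppose that $|m_t|\le2|Z_t|$, and that for $t>k$ we have $m_t\le Y_t=\varphi(Z_{t-k},\dots,Z_t)$ with $\mathbb EY_t<0$. Then there is $\theta_1$ such that, for every deterministic step sequence in $(0,\bar\alpha]$, (19) holds with probability at least $1/2$.*

*Proof.* Since $Y_t$ is bounded with negative mean, there is $\nu>0$ such that $\mathbb Ee^{\nu\alpha Y_t}\le1$ for all $\alpha\in[0,\bar\alpha]$. Within each residue class of $t$ modulo $k+1$, the $Y_t$ are independent. Along such a class, $\exp(\nu\sum\alpha_tY_t)$ is therefore a nonnegative supermartingale.

By the maximal inequality, the partial sums along one class ever exceed $x=\nu^{-1}\log(2k+2)$ with probability at most $1/(2k+2)$. Take a union bound over the classes and set $\theta_1=s/L+(k+1)x+2k\bar\alpha\max|Z_1|$. ∎

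*Part (a).* For a small rational $\varepsilon>0$, let
$$\Pr(Z_t=3\sigma/4)=2\varepsilon/5+\varepsilon^3,\qquad\Pr(Z_t=-\sigma/2)=3\varepsilon/5,$$
and let $Z_t=0$ otherwise. Then $s=3\sigma\varepsilon^3/4$ and $|Z_t-s|\le\sigma$. The probabilities are rational, so the oracle is uniform sampling from finitely many components $f(\theta)+(z_i-s)\theta$. Both rules give $|b_tm_{t-1}|\le\beta|Z_t|$.

We claim that for $t\ge3$, unless $Z_{t-2},Z_{t-1},Z_t$ are all nonzero,
$$b_tm_{t-1}=\beta|Z_t|\,\frac{Z_{t-1}}{|Z_{t-1}|+\sigma}.\tag{20}$$
Both sides vanish if $Z_t=0$ or $Z_{t-1}=0$. In the remaining case $Z_{t-2}=0$, so $m_{t-2}=0$ and $m_{t-1}=Z_{t-1}$. Then $\hat\beta_t\le\beta/2\le\hat\beta_{t-1}$. Both rules therefore give $b_t=\hat\beta_t$, which proves (20).

Each side of (20) always has absolute value at most $\sigma$. Hence
$$m_t\le Y_t:=Z_t+\beta|Z_t|\frac{Z_{t-1}}{|Z_{t-1}|+\sigma}+2\sigma\mathbf 1\{Z_{t-2}Z_{t-1}Z_t\ne0\}.$$
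By independence,
$$\mathbb EY_t=\beta\cdot\frac{3\sigma\varepsilon}5\cdot\Big(\frac25\cdot\frac37-\frac35\cdot\frac13\Big)\varepsilon+O(\sigma\varepsilon^3)=-\frac{3\beta\sigma}{175}\varepsilon^2+O(\sigma\varepsilon^3).$$
This is negative for small $\varepsilon$, so Lemma B.1 applies.

*Part (b).* Set
$$k=\lceil1/r\rceil+1,\qquad\rho=\frac1{8(k+1)}\in\Big[\frac r{32},\frac1{24}\Big],\qquad a=\frac25\sigma\rho^{1-1/p},\qquad s=\frac{\beta a}4.$$
Then $s\ge\beta\sigma r^{1-1/p}/60$. Let $Z_t=H$ with probability $\rho$ and $Z_t=-a$ otherwise, where $\rho H=(1-\rho)a+s\le5a/4$. Thus $\mathbb EZ_t=s$, $\mathbb E|Z_t|\le9a/4$, and
$$\mathbb E|Z_t-s|^p\le(5a/4)^p(\rho^{1-p}+1)\le\sigma^p.$$

Since $\beta<1$, $m_t$ has the sign of $Z_t$. Let $B_t$ be the event $Z_{t-k}=\dots=Z_t=-a$. On $B_t$, for $t-k<j\le t$, we have $\hat\beta_j\ge\beta/2$ and hence $b_j\ge\min\{\beta/2,b_{j-1}+r\}$. So $b_t\ge\beta/2$ on $B_t$. Also $m_{t-1}\le-a$ there, because $k\ge2$. Consequently,
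$$m_t\le Y_t:=Z_t+\beta|Z_t|\mathbf 1\{Z_{t-1}=H\}-\tfrac12\beta a\,\mathbf 1_{B_t}.$$
As $\Pr(B_t)\ge7/8$, we have $\mathbb EY_t\le\beta a\big(\frac14+\frac3{32}-\frac7{16}\big)<0$. Lemma B.1 applies.

*Part (c).* Set $\rho=1/(4\sqrt T)$, $H=\sigma/(2\sqrt\rho)$, $s=\rho H$ and $\theta_1=s/L$. Then $s=\sigma T^{-1/4}/4$, and we may take $\Delta=s^2/(2L)$.

Define $\varepsilon_T=\rho$ and, backwards in time, $\varepsilon_{t-1}=\varepsilon_t^2/2$. Let $Z_t=H$ with probability $(\rho+\varepsilon_t)/(1+\varepsilon_t)\le2\rho$, and $Z_t=-\varepsilon_tH$ otherwise. Then $\mathbb EZ_t=s$ and $\mathbb EZ_t^2\le4\rho H^2=\sigma^2$.

With probability at least $1-2\rho-4\rho^2T\ge1/2$, we have $Z_1<0$ and no two consecutive values up to time $T$ equal $H$. On this event we prove by induction that
$$b_t\ge1/\varepsilon_t,\qquad m_t=0\ \text{ if }Z_t=H,\qquad m_t\in[2Z_t,Z_t]\ \text{ if }Z_t<0.$$
This holds at $t=1$, where $b_1=\infty$. For $t\ge2$, the second entry of the minimum in (1) is at least $1/\varepsilon_{t-1}\ge1/\varepsilon_t$. There are three cases.

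- If $Z_{t-1}=H$, then $m_{t-1}=0$. So $\hat\beta_t=\infty$ and $m_t=Z_t<0$.
- If $Z_{t-1}<0$ and $Z_t<0$, then $\hat\beta_t\ge\varepsilon_t/(2\varepsilon_{t-1})=1/\varepsilon_t$. Also $Z_t\le b_tm_{t-1}\le0$, so $m_t\in[2Z_t,Z_t]$.
- If $Z_{t-1}<0$ and $Z_t=H$, then $1/\varepsilon_t\le1/(2\varepsilon_{t-1})\le\hat\beta_t\le1/\varepsilon_{t-1}$. So $b_t=\hat\beta_t$ and $m_t=H-H=0$.

Thus $m_t\le0$ for all $t\le T$, which gives (19) through time $T$.

*Part (d).* Set $s=\sigma/\beta$ and $\theta_1=s/L$. Let $Z_1=s\pm\sigma$ with equal probabilities, and let $Z_t=s$ for $t\ge2$. With probability $1/2$, $m_1=-(\beta-1)s$. On this event, induction from $b_1=\infty$ gives $b_t=\hat\beta_t=\beta/(\beta-1)$ and $m_t=-(\beta-1)s<0$ for all $t\ge2$. Hence (19) holds. ∎
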